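\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Lc}{L_{\mathrm{cap}}}
\newcommand{\Lp}{L_{\mathrm{phy}}}
\newcommand{\Lr}{L_{\mathrm{pro}}}
\newcommand{\SINR}{\mathrm{SINR}}

\begin{document}
\title{A Geometry-Free Scaling Law for One-Hop Device-to-Device Communications with Distributed Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many requests a one-hop device-to-device network can serve at once when each of $n$ users caches at most $M$ whole files and requests are independent with a common, arbitrary distribution. Let $F(x)$ be the total popularity of the $x$ most popular files, let $g$ solve $gF(Mg)=1$, and suppose $n\ge g$. If each receiver can decode only its strongest signal, the expected number of simultaneous links is at most $3.5\,n/g$, for every caching policy and every matrix of channel gains. Conversely, order $n/g$ is achievable for every placement of the users in the plane, in the SINR model with path-loss exponent above $2$, central scheduling and unrestricted power control. The caching policy is distributed and ignores the positions.

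The same law holds for uniformly placed users in the protocol model with a common range. For Zipf exponent $1$, fixed $M$ and a library of $m\le e^n$ files, we also find the leading constant. In both models the optimum is $(1+o(1))\,n\ln\ln m/\ln m$ as $m\to\infty$, and distributed caching attains it.
\end{abstract}

\section{Introduction}

Much of the load on cellular networks consists of repeated requests for the same videos. If handsets keep popular files in memory, a request can be answered by a nearby handset over a short device-to-device (D2D) link, and many such links can share one frequency band. The benefit is measured by the number $L$ of links that can be active together.

Golrezaei, Dimakis and Molisch \cite{GDM} began the study of how $E[L]$ scales. They place $n$ users uniformly in a square, give each a cache of one file, draw requests from a Zipf law with exponent $\gamma$ on $m$ files, and use the protocol model \cite{GK} with a common range. For $\gamma>1$ they obtain $\Theta(n)$. For $\gamma<1$ they give an upper bound of order $n/m^{\eta}$ and achieve $n/m^{\eta+\epsilon}$, where
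\[
\eta=\frac{1-\gamma}{2-\gamma}.
\]
For $\gamma=1$ they obtain $\Theta(n\log\log m/\log m)$ with centralized caching.

Ji, Caire and Molisch \cite{JCM} later found the order of the throughput-outage tradeoff for users on a grid, with $\gamma<1$ and a positive guard zone. In that setting their result removes the $\epsilon$. Lee, Molisch and Ji \cite{LMJ} treated uniformly placed users in the physical model with Mandelbrot--Zipf requests. Their outer bound for unequal link rates covers a two-slot scheme, and they leave open whether more slots can do better \cite[Remark 5]{LMJ}. Multihop delivery \cite{Jeon} and particular nonuniform user distributions have also been considered; see the review in \cite[Sec.~I-A]{LMJ}.

The one-hop laws above assume evenly spread users and a parametric popularity, and their proofs count the area that a link occupies. We show that the order of $E[L]$ is fixed by the popularity and the cache size alone, through one number $g$. For caches of at most $M$ whole files, independent and identically distributed requests, and $n\ge g$, we prove the following.
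\begin{itemize}
\item If receivers decode only their strongest signal, then $E[L]\le 3.5\,n/g$ for \emph{arbitrary channel gains}. The bound allows fading, shadowing, power control, multicasting and position-aware caching.
\item In the physical model with path-loss exponent above $2$ and unrestricted powers, distributed caching achieves order $n/g$ for \emph{every set of positions} in the plane. It also does so in the model of \cite{GDM}. The constants do not depend on the popularity or on $M$.
\item For $\gamma=1$, fixed $M$ and $n\ge\ln m$, the optimum in both settings is asymptotic to $n\ln\ln m/\ln m$. Thus the leading constant is $1$, and centralized caching is not needed to reach it.
\item For uniform users with bounded power and Shannon rates, no time-sharing of one-hop links exceeds the throughput orders achieved in \cite{LMJ}, apart from an additive $O(\ln n)$ in the sum rate.
\end{itemize}

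The upper bound counts schedules and makes no use of area. We show that a feasible schedule is determined by who transmits and who receives. The rest is a binomial-moment estimate of the kind used for longest increasing subsequences \cite{Kingman}. Multiplying SINR constraints to cancel the powers is a standard device \cite{Kess}, and a connection between power control and maximum-weight matching appears in \cite{YC}.

For achievability we follow the plan that Halld\'orsson and Mitra \cite{HM} used for spanning trees: prove that long links are locally sparse, then apply the power control of Kesselheim \cite{Kess}. The step we add is sparsity in expectation for links to the nearest cached copy, which we prove with a variant of the cone argument of Stone \cite{Stone}. Caching uniformly over a set of popular files has been used before, for example in \cite{Jeon}.

Section~\ref{sec:model} defines the models, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

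\section{Model and Setup}\label{sec:model}

There are $n\ge2$ users at distinct points of the plane, and $|u-v|$ is the distance between users $u$ and $v$. We call the users \emph{uniform} if their positions are independent and uniform in the unit square.

The library has $m$ files with popularities $f_1\ge\dots\ge f_m$ summing to $1$. We put $f_j=0$ for $j>m$ and define
\[
F(x)=\int_0^x f_{\lceil y\rceil}\,dy,\qquad x\ge0 .
\]
This function is nondecreasing and concave, and $F(K)=f_1+\dots+f_K$ for integers $K$. The Zipf law is the case $f_j\propto j^{-\gamma}$.

Each user caches at most $M\ge1$ files. A \emph{caching policy} is any rule for filling the caches. It may be randomized and may use the popularities, the positions and the channel gains. Each user then requests one file according to $f$. The requests are independent of each other and of the positions, gains and caches.

A link is an ordered pair $(u,v)$ of distinct users, with transmitter $u$ and receiver $v$. It is \emph{potential} if the file requested by $v$ is cached by $u$ and not by $v$. As in \cite{GDM}, a user who holds its own request generates no link, and the scheduler sees all caches and requests. We use three interference models.

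\emph{Protocol model.} Given a collaboration distance $r$, a set of links with no common endpoints is feasible if each receiver is within distance $r$ of its own transmitter and farther than $r$ from all other transmitters. Let $\Lr(r)$ be the largest size of a feasible set of potential links. With uniform users, $M=1$ and Zipf requests, this is the model of \cite{GDM}.

\emph{Physical model.} Let $h(u,v)\ge0$ be the gain from $u$ to $v$, and let $N_0>0$ be the noise power. For links $(u_i,v_i)$ with no common endpoints and powers $P_i>0$, put
\begin{equation}\label{sinr}
\SINR_i=\frac{P_i\,h(u_i,v_i)}{N_0+\sum_{j\ne i}P_j\,h(u_j,v_i)} .
\end{equation}
Fix $\alpha>2$ and $\beta\ge1$, and take $h(u,v)=|u-v|^{-\alpha}$ for $u\neq v$. The set is feasible if some choice of powers makes every $\SINR_i\ge\beta$. Let $\Lp$ be the largest size of a feasible set of potential links.

\emph{Capture model.} Let $h$ be any nonnegative $n\times n$ matrix. A set $S$ of links with distinct receivers is a \emph{capture set} if there are powers $P_u>0$ such that every $(u,v)\in S$ satisfies $h(u,v)>0$ and
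\begin{equation}\label{capture}
P_u\,h(u,v)>P_{u'}\,h(u',v)\quad\text{for every transmitter $u'\ne u$ of $S$.}
\end{equation}
Let $\Lc$ be the largest size of a capture set of potential links.

The capture model is deliberately generous. It has no noise, interference does not accumulate, and one transmitter may serve many receivers, even with different files. Subsets of capture sets are capture sets. For $h(u,v)=|u-v|^{-\alpha}$, a feasible set of the physical model is a capture set. So is a feasible set of the protocol model, as one sees by taking equal powers. Hence, for these gains,
\begin{equation}\label{dominate}
\Lp\le\Lc,\qquad \max_r\Lr(r)\le\Lc .
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{The critical neighborhood size}

A group of $x$ users holds at most $Mx$ files, so on average it can answer at most $xF(Mx)$ of its own requests. This quantity is continuous and strictly increasing in $x$, is unbounded, and is at most $1$ at $x=1$. There is therefore a unique $g\ge1$ with
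\[
gF(Mg)=1 .
\]
To cover small networks as well, we define
\[
k=\min\{g,n\},\qquad \Phi=nF(Mk).
\]
Thus $\Phi\le n/g$, with equality when $n\ge g$.

For an integer $b\ge2$, the \emph{block policy} $\pi_b$ is as follows. For $1\le j\le b$, block $j$ consists of the library files with ranks in $\{(j-1)M+1,\dots,jM\}$. Blocks may be short or empty if $Mb>m$. Each user independently caches one block, chosen uniformly. We write $b^*=\max\{2,\lceil k\rceil\}$.

Our main result is the following.

\begin{theorem}\label{thm1}
Let $n\ge2$, $M\ge1$ and the popularity distribution be arbitrary.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For every gain matrix, fixed or random, every caching policy and every integer $K\ge0$,
\begin{equation}\label{upper}
E[\Lc]\le n\Big(F(K)+\tfrac52\sqrt{Mf_{K+1}}\Big).
\end{equation}
Moreover, $E[\Lc]\le\frac72\Phi$.
\item[ii)] \textbf{Achievability:} There is $c>0$, depending only on $\alpha>2$ and $\beta\ge1$, such that for every set of $n$ distinct positions in the plane the policy $\pi_{b^*}$ gives $E[\Lp]\ge c\,\Phi$.
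\end{itemize}
\end{theorem}

By (\ref{dominate}), the best value of $E[\Lp]$ lies between $c\,\Phi$ and $\frac72\Phi$ for every configuration. Users may crowd into hot spots, line a road, or cluster at many different scales, and the order does not change. Knowledge of the positions at caching time is worth at most a constant factor. The proof is in Appendix~\ref{app1}.

\subsection{An order-optimal collaboration distance}

When the users are uniform, one common range is enough.

\begin{theorem}\label{thm2}
Let the users be uniform, and let $n\ge2$, $M\ge1$ and the popularity distribution be arbitrary.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For every caching policy, $E[\max_r\Lr(r)]\le\frac72\Phi$.
\item[ii)] \textbf{Achievability:} With $r=\sqrt{2k/n}$, the policy $\pi_{b^*}$ gives $E[\Lr(r)]\ge10^{-4}\,\Phi$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app2}. Part i) needs no guard zone, whereas the bounds of \cite{JCM} contain a factor $\Delta^{-2}$ in the guard parameter $\Delta$. Without a guard zone, a small cluster can contain any number of active receivers. Indeed, the links from $(i\delta,y)$ to $(i\delta,0)$, $i=1,2,\dots$, are jointly feasible whenever $y<r<\sqrt{y^2+\delta^2}$. The count of one link per cluster in the upper bounds of \cite{GDM} does not cover such configurations, and part i) does.

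\subsection{Zipf requests}

Let $L^*$ denote either of two optima: the supremum of $E[\Lp]$ over caching policies, for any given positions; or the supremum of $E[\Lr(r)]$ over caching policies and $r$, for uniform users.

\begin{corollary}\label{cor}
Let the requests be Zipf with a fixed exponent $\gamma$, and let $M\le m$. If $\gamma>1$, then $L^*=\Theta(n)$. If $0\le\gamma<1$ and $n\ge(m/M)^\eta$, then $L^*=\Theta(n(M/m)^\eta)$. The policy $\pi_{b^*}$ attains both orders.
\end{corollary}

At the critical exponent our bounds agree to first order.

\begin{theorem}\label{thm3}
Let $\gamma=1$, let $M$ be fixed, and let $m\to\infty$ with $n\ge\ln m$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} For every gain matrix and every caching policy,
\[
E[\Lc]\le\frac{n}{\ln m}\big(\ln\ln m+O(1)\big).
\]
\item[ii)] \textbf{Achievability:} Use $\pi_b$ with $b=\lceil\ln m/(\ln\ln m)^3\rceil$. Then $E[\Lp]$, for any positions, and $E[\Lr(r)]$, for uniform users and a suitable $r$, are both at least
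\[
\frac{n}{\ln m}\big(\ln\ln m-3\ln\ln\ln m-O(1)\big).
\]
\end{itemize}
The implied constants depend only on $M$, $\alpha$ and $\beta$. In particular, $L^*=(1+o(1))\,n\ln\ln m/\ln m$.
\end{theorem}

Both statements are proved in Appendix~\ref{app3}.

\subsection{Variable rates}

One might hope to gain by running many weak links or a few very strong ones. The next theorem limits both options. Each supremum is taken over all sets of potential links with no common endpoints and over all allowed powers, with $\SINR_i$ given by (\ref{sinr}).

\begin{theorem}\label{thm4}
The following hold for every caching policy.
\begin{itemize}
\item[i)] \textbf{Capped rates:} For every gain matrix, $E\big[\sup\sum_i\min\{1,\SINR_i\}\big]\le14\,\Phi$.
\item[ii)] \textbf{Shannon rates:} Let the users be uniform, let $h(u,v)=|u-v|^{-\alpha}$, and let all powers be at most $P_{\max}$. Suppose that $F(Mx)\le B(x/\Lambda)^a$ for all $x>0$, where $B,\Lambda\ge1$ and $0<a\le1$. Then
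\[
E\Big[\sup\sum_i\ln(1+\SINR_i)\Big]=O\big(n\Lambda^{-a/(1+a)}+\ln n\big),
\]
with a constant depending only on $\alpha$, $a$, $B$ and $P_{\max}/N_0$.
\end{itemize}
\end{theorem}

Appendix~\ref{app4} gives the proof and applies part ii) to the Mandelbrot--Zipf law $f_j\propto(j+q)^{-\gamma}$. The bound becomes $O(n(M/m)^\eta+\ln n)$ when $0\le\gamma<1$, $q\ge0$ and $M\le m$. It becomes $O(n\sqrt{M/q}+\ln n)$ when $\gamma>1$ and $M\le q\le m$. The leading terms are the orders achieved with two slots in \cite{LMJ}. Since the supremum is inside the expectation, the bounds hold for time-sharing over any number of slots.

\section{Discussion and Conclusions}\label{sec:disc}

The exponent $\eta$ was first derived by balancing spatial reuse against the chance of finding a file nearby. Theorem~\ref{thm1} shows that the resulting limit does not come from the plane. No propagation environment can beat it while receivers decode only their strongest signal. With power control and $\alpha>2$, no planar arrangement of users falls short of it by more than a constant factor.

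A common range cannot give the second statement. Place the users at $4,4^2,\dots,4^n$ on a line and take two links with four distinct endpoints, the largest being $x$. Then $r\ge3x/4$. The other three endpoints lie in $[0,x/4]$ and include the transmitter of one link and the receiver of the other. Hence $\Lr(r)\le1$ for every $r$.

The results have several limits. In Theorem~\ref{thm1} ii) the caching is distributed, but the links and powers are chosen centrally, and the powers may span a wide range. The achievability constants are small and have not been optimized, and we identify the leading constant only at $\gamma=1$. We count simultaneous links and impose no outage constraint. Relaying, file splitting, interference cancellation and cooperative transmission are outside the model. It would be interesting to know which of them admit a law that is also independent of geometry.

\appendices

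\section{Proof of Theorem \ref{thm1}}\label{app1}

For the upper bound we count capture sets, and then show that a large one is unlikely to serve only unpopular requests. For achievability we connect requests to their nearest cached copies. We show that few long links end in any small square, bound the total interference weight, and delete the links that carry too much of it.

\subsection{Counting capture sets}

\begin{lemma}\label{count}
For every gain matrix and every $0\le t\le n$, there are at most $n^{2t}/(t!)^2$ capture sets with $t$ links.
\end{lemma}

\begin{IEEEproof}
Describe a capture set by its set $R$ of receivers and the map $\phi$ that sends each receiver to its transmitter. We claim that $\phi$ is determined by $R$ and the multiset $\{\phi(v):v\in R\}$.

Suppose that $\phi\ne\psi$ are capture sets with the same $R$ and the same multiset. Let $P$ be powers for which $\phi$ satisfies (\ref{capture}). Every $\psi(v)$ is a transmitter of $\phi$, so
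\[
P_{\phi(v)}\,h(\phi(v),v)\ge P_{\psi(v)}\,h(\psi(v),v),\qquad v\in R .
\]
The left sides are positive, and the inequality is strict whenever $\phi(v)\ne\psi(v)$. Multiply over $v\in R$. The powers cancel because the multisets agree, which leaves
\[
\prod_{v\in R}h(\phi(v),v)>\prod_{v\in R}h(\psi(v),v).
\]
The powers of $\psi$ give the opposite strict inequality. This contradiction proves the claim.

The number of capture sets with $t$ links is therefore at most
\[
\binom nt\binom{n+t-1}{t}=\frac{1}{(t!)^2}\prod_{i=0}^{t-1}(n-i)(n+i)\le\frac{n^{2t}}{(t!)^2}.
\]
\end{IEEEproof}

\subsection{Popular and unpopular requests}

Condition on the positions, gains and caches. Call a link \emph{rare} if it is potential and its receiver requests a file of rank above $K$. Let $Y$ be the largest size of a capture set of rare links. The expected number of users who request one of the first $K$ files is $nF(K)$, so
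\[
E[\Lc]\le nF(K)+E[Y].
\]

A given link is rare with probability at most $Mf_{K+1}$. These events are independent for links with distinct receivers. Put $x=n\sqrt{Mf_{K+1}}$. A capture set of $Y$ rare links contains $\binom Yt$ capture sets of $t$ rare links. Lemma~\ref{count} thus gives $E\binom Yt\le x^{2t}/(t!)^2$, and
\[
E[5^Y]=\sum_{t\ge0}4^t\,E\binom Yt\le\sum_{t\ge0}\Big(\frac{(2x)^t}{t!}\Big)^2\le e^{4x}.
\]
By Jensen's inequality, $E[Y]\le4x/\ln5\le\frac52x$. This proves (\ref{upper}).

Now take $K=\lfloor Mg\rfloor$. Then $F(K)\le F(Mg)=1/g$. Also $Mg\,f_{K+1}\le F(Mg)=1/g$, so $\sqrt{Mf_{K+1}}\le1/g$. Hence $E[\Lc]\le\frac72n/g$, which is the claim when $n\ge g$. If $n<g$, we use that all caches together hold at most $Mn$ files, so that $E[\Lc]\le nF(Mn)=\Phi$. Part i) follows.

\subsection{Candidate links}\label{cand}

Fix the positions, an integer $b\ge2$ and a number $0<\rho\le F(Mb)$. Put
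\[
p=1/b,\qquad \theta=(1-p)\big(1-(1-p)^{n-1}\big).
\]
We shall prove that $\pi_b$ satisfies
\begin{equation}\label{phylower}
E[\Lp]\ge n\rho\,\theta\,(1-Cb\rho),
\end{equation}
where $C\ge1$ depends only on $\alpha$ and $\beta$.

Call the index $c_u$ of the block cached by $u$ the \emph{color} of $u$. A user is \emph{admitted} if its request has rank at most $Mb$ and an independent coin with success probability $\rho/F(Mb)$ succeeds. If $v$ is admitted, let $a_v$ be the index of the block that contains its request. Otherwise let $a_v=0$. All the variables $c_u$ and $a_v$ are independent, and $\Pr[a_v\ne0]=\rho$.

Each user $v$ ranks the others by distance from $v$, breaking ties in a fixed way. For $1\le j\le b$ and $1\le t\le n-1$, let $A(v,j,t)$ be the event that
\begin{itemize}
\item $a_v=j$;
\item neither $v$ nor any of the first $t-1$ users in its ranking has color $j$;
\item the $t$th user $u$ in its ranking has color $j$.
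\end{itemize}
On this event we call $(u,v)$ a \emph{candidate}. Candidates are potential links, and each user receives at most one. We have
\begin{equation}\label{geom}
\sum_j\Pr[A(v,j,t)]=\rho\,p(1-p)^t,\qquad
\sum_{t=1}^{n-1}p(1-p)^t=\theta,\qquad
\sum_{t=1}^{n-1}t\,p(1-p)^t\le b\,\theta .
\end{equation}
The last inequality holds because conditioning a geometric variable of mean $b$ to be at most $n-1$ cannot raise its mean. In particular, the expected number of candidates is $n\rho\theta$.

\subsection{Long candidates are locally sparse}

Condition on $A=A(v,j,t)$, and let $e=(u,v)$ be the resulting candidate and $\ell=|u-v|$ its length. Let $X$ consist of $v$ and the first $t$ users in its ranking. Both $\ell$ and $X$ are deterministic. The variables of the users outside $X$ keep their original joint law.

Let $Q$ be a fixed square with side $\ell/5$ and center $z$. Every point of $Q$ is within $\ell/7$ of $z$. Let $N_Q$ count the candidates that have length at least $\ell$, a receiver outside $X$, and an endpoint in $Q$. We claim that
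\begin{equation}\label{sparse}
E[N_Q\mid A]\le9b\rho .
\end{equation}

Consider any deterministic list $y_1,y_2,\dots$ of distinct users outside $X$. Call $y_i$ \emph{exposed} if it is admitted and none of $y_1,\dots,y_{i-1}$ has color $a_{y_i}$. This has conditional probability $\rho(1-p)^{i-1}$. A list therefore contains at most $b\rho$ exposed users in expectation. It suffices to construct nine lists such that the receiver of every candidate counted by $N_Q$ is exposed in one of them.

The first list contains the users of $Q$ that are outside $X$, in any fixed order. Any two of them are less than $\ell$ apart. If one of them receives a candidate of length at least $\ell$, no other has the color it needs, so it is exposed.

For the other lists, divide the plane into eight sectors of angle $\pi/4$ with apex $z$. In each sector, list the users outside $X$ whose distance from $z$ is at least $6\ell/7$, in nondecreasing order of that distance. Let $(u',y)$ be a candidate of length at least $\ell$ with $u'\in Q$ and $y\notin X$. Then $R=|y-z|\ge6\ell/7$, so $y$ is on a list. Let $y'$ precede $y$ on that list, and put $R'=|y'-z|$, so that $6\ell/7\le R'\le R$. By the law of cosines,
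\[
|y-y'|^2\le R^2+R'^2-\sqrt2\,RR'\le R^2-\tfrac25RR'\le(R-R'/5)^2 .
\]
Since $R'/5\ge6\ell/35>\ell/7$, we obtain
\[
|y-y'|<R-\ell/7\le|y-u'| .
\]
But $u'$ is a nearest user to $y$ with color $a_y$, so $y'$ does not have that color. Hence $y$ is exposed, and (\ref{sparse}) follows.

\subsection{Total interference weight}

Order the candidates by length, breaking ties by the index of the receiver, and write $e\prec e'$ for this order. For $e\prec e'$, define
\begin{equation}\label{weight}
w(e,e')=\min\big\{1,\ \big(\ell_e/d(e,e')\big)^\alpha\big\}.
\end{equation}
Here $\ell_e$ is the length of $e$, and $d(e,e')$ is the least distance between an endpoint of $e$ and an endpoint of $e'$. The weight is $1$ if that distance is $0$. Let $W$ be the sum of $w(e,e')$ over all pairs of candidates $e\prec e'$.

Keep the conditioning on $A$. The $t$ users of $X\setminus\{v\}$ are still admitted with probability $\rho$ each, since $A$ involves only their colors. The candidates they receive thus contribute at most $t\rho$ to the expectation of $\sum_{e'\succ e}w(e,e')$.

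For the remaining candidates, tile the plane with squares of side $\ell/5$. Charge each $e'$ to a square containing its endpoint nearest to $\{u,v\}$. Their contribution is at most $\sum_Q\omega_QN_Q$, where
\[
\omega_Q=\min\big\{1,\ \big(\ell/\mathrm{dist}(Q,\{u,v\})\big)^\alpha\big\}.
\]
The $i$th ring of squares around the square of $u$ has $8i$ members, all at distance at least $(i-1)\ell/5$ from $u$. The same holds for $v$. Therefore
\[
\sum_Q\omega_Q\le\kappa:=2\Big(9+\sum_{i\ge2}8i\Big(\frac{5}{i-1}\Big)^{\alpha}\Big),
\]
and $\kappa$ is finite because $\alpha>2$. By (\ref{sparse}),
\[
E\Big[\sum_{e'\succ e}w(e,e')\,\Big|\,A(v,j,t)\Big]\le t\rho+9\kappa b\rho .
\]
Multiply by $\Pr[A(v,j,t)]$, sum over $v$, $j$ and $t$, and use (\ref{geom}). This gives
\begin{equation}\label{EW}
E[W]\le n\rho\theta\,(1+9\kappa)\,b\rho .
\end{equation}

\subsection{Selecting the active links}

Let $\tau$ be the constant of Lemma~\ref{power} in Appendix~\ref{app5}. Delete every candidate $e'$ with $\sum_{e\prec e'}w(e,e')>\tau$. At most $W/\tau$ candidates are deleted, and by Lemma~\ref{power} the others form a feasible set. Together with (\ref{EW}), this proves (\ref{phylower}) with $C=(1+9\kappa)/\tau$.

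Finally, take $b=b^*$. Then $2\le b\le n$ and $k\le b\le2k$. Since $(1-1/b)^{b-1}\le\frac12$, we have $\theta\ge\frac14$. Choose $\rho=F(Mk)/(4C)$, which is at most $F(Mb)$. Because $kF(Mk)\le1$, we have $Cb\rho\le\frac12$. Now (\ref{phylower}) gives $E[\Lp]\ge\Phi/(32C)$, which is part ii).

\section{Proof of Theorem \ref{thm2}}\label{app2}

Part i) follows from (\ref{dominate}) and Theorem~\ref{thm1} i). For part ii) we serve those admitted users who are far from all other admitted users.

\subsection{Isolated requests}

Use $\pi_b$, and admit users as in Appendix~\ref{cand}, with $0<\rho\le F(Mb)$. Let $0<r\le\sqrt2$ and put $s=(n-1)r^2/2$. Serve an admitted user $v$ if
\begin{itemize}
\item[(a)] $c_v\ne a_v$ and some user within distance $r$ of $v$ has color $a_v$; and
\item[(b)] no other admitted user is within distance $2r$ of $v$.
\end{itemize}
A user as in (a) acts as the transmitter. Served receivers are more than $2r$ apart, so each transmitter is farther than $r$ from every served receiver but its own. The links therefore have no common endpoints and are feasible.

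Shrink the unit square toward $v$ by the factor $r/\sqrt2$. The image has area $r^2/2$, lies in the unit square, and is within distance $r$ of $v$. Given that $v$ is admitted, (a) thus holds with probability at least $(1-1/b)(1-e^{-s/b})$. By the union bound, (b) fails with probability at most $(n-1)\,4\pi r^2\rho=8\pi s\rho$. Hence
\begin{equation}\label{prolower}
E[\Lr(r)]\ge n\rho\Big[(1-1/b)(1-e^{-s/b})-8\pi s\rho\Big].
\end{equation}

\subsection{Choice of parameters}

Take $b=b^*$, $r=\sqrt{2k/n}$ and $\rho=F(Mk)/500$. Then $k/2\le s\le k$ and $s/b\ge\frac14$. Since $kF(Mk)\le1$, the bracket in (\ref{prolower}) is at least
\[
\tfrac12(1-e^{-1/4})-8\pi/500>0.05 .
\]
This gives $E[\Lr(r)]\ge10^{-4}\Phi$.

\section{Proofs of Corollary \ref{cor} and Theorem \ref{thm3}}\label{app3}

Theorems \ref{thm1} and \ref{thm2} give $L^*=\Theta(\Phi)$, so the corollary only requires the order of $\Phi$. For Theorem~\ref{thm3} we return to the sharper bounds (\ref{upper}), (\ref{phylower}) and (\ref{prolower}).

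\subsection{Exponents different from one}

If $\gamma>1$, then $1\ge F(Mk)\ge f_1\ge1/\zeta(\gamma)$, so $\Phi=\Theta(n)$.

If $0\le\gamma<1$, comparison with an integral gives $F(x)=\Theta((x/m)^{1-\gamma})$ for $1\le x\le m$. At $x=m/M$ we have $xF(Mx)\ge1$, so $1\le Mg\le m$. The equation $gF(Mg)=1$ then gives $g=\Theta((m/M)^\eta)$. The assumption on $n$ implies $k=\Theta(g)$, and so $\Phi=\Theta(n/g)=\Theta(n(M/m)^\eta)$.

\subsection{Exponent one}

Put $\lambda=\ln m$ and $H_j=\sum_{i\le j}1/i$, so that $\ln j\le H_j\le1+\ln j$. For $K=\lceil\lambda\rceil$ we have $F(K)\le(1+\ln K)/\lambda$ and $f_{K+1}\le\lambda^{-2}$. Substituting in (\ref{upper}) proves part i).

For part ii), let $b=\lceil\lambda/\ln^3\lambda\rceil$. For large $m$ we have $b\ge2$ and $Mb\le m$. Take
\[
\rho=F(Mb)=\frac{H_{Mb}}{H_m}=\frac{\ln\lambda-3\ln\ln\lambda+O(1)}{\lambda}.
\]
Then $b\rho=O(1/\ln^2\lambda)$. Since $n\ge\lambda$, we also have $1-\theta\le1/b+e^{-(n-1)/b}=O(1/\ln\lambda)$. So (\ref{phylower}) gives $E[\Lp]\ge n\rho\,(1-O(1/\ln\lambda))$.

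In the protocol model, take $s=b\ln\lambda$ and $r=\sqrt{2s/(n-1)}$. For large $m$ we have $s\le n-1$, so $r\le\sqrt2$. Moreover $e^{-s/b}=1/\lambda$ and $s\rho=O(1/\ln\lambda)$. So (\ref{prolower}) gives the same lower bound for $E[\Lr(r)]$. Since $\rho/\ln\lambda=O(1/\lambda)$, part ii) follows.

\section{Proof of Theorem \ref{thm4}}\label{app4}

Weak links are turned into a capture set by random thinning. For strong links we cancel the powers along a short tour of the receivers.

\subsection{Capped rates}

Fix a realization, a set of potential links with no common endpoints, and powers. Links with zero SINR may be dropped, since this cannot decrease the sum. Put $s_i=\min\{1,\SINR_i\}$, and let $I_i$ be the interference at $v_i$.

Keep each link $i$ independently with probability $s_i/2$, and give it power $P_i/s_i$ if it is kept. Given that link $i$ is kept, its received signal is at least $N_0+I_i$, and its expected interference is $I_i/2$. By Markov's inequality, the signal strictly exceeds the total interference with probability at least $\frac12$. The kept links with this property form a capture set whose expected size is at least $\frac14\sum_is_i$. Hence, in every realization,
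\begin{equation}\label{thin}
\sum_i\min\{1,\SINR_i\}\le4\Lc .
\end{equation}
Theorem~\ref{thm1} i) now gives part i).

\subsection{Distance to the nearest copy}

Put $x_0=\Lambda^{a/(1+a)}\ge1$. The hypothesis of part ii) becomes $F(Mx)\le(B/x_0)(x/x_0)^a$. It implies $1/g\le B/x_0$: this is clear if $g\ge x_0$, and otherwise $1/g=F(Mg)\le B/x_0$. Thus
\begin{equation}\label{Lx0}
E[\Lc]\le\tfrac72Bn/x_0 .
\end{equation}

Define $r$ by $\pi nr^2=x_0$. Let $D_v$ be the distance from $v$ to the nearest other user that caches the request of $v$, with $D_v=\infty$ if there is none. If $N$ other users lie within distance $y$ of $v$, they hold at most $MN$ files. Since $E[N]\le\pi ny^2$ and $F$ is concave and nondecreasing,
\[
\Pr[D_v\le y]\le E[F(MN)]\le F(\pi Mny^2)\le(B/x_0)(y/r)^{2a}.
\]
Write $\ln^+x=\ln\max\{1,x\}$ and $Z=\sum_v\ln^+(r/D_v)$. Then
\begin{equation}\label{EZ}
E[Z]=\sum_v\int_0^r\Pr[D_v\le y]\,\frac{dy}{y}\le\frac{Bn}{2a\,x_0}.
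\end{equation}

\subsection{Strong links}

We have $\ln(1+x)\le\min\{1,x\}+\ln^+x$ for $x\ge0$. By (\ref{thin}), it remains to bound $\sum\ln\SINR_i$ over the links with $\SINR_i\ge1$. These links form a capture set, so their number $\nu$ is at most $\Lc$. Their lengths satisfy $\ell_i\ge D_{v_i}$.

If $\nu=1$, the sum is at most $\ln^+(P_{\max}r^{-\alpha}/N_0)+\alpha Z$. The first term is $O(\ln n)$ because $r^{-2}\le\pi n$.

Let $\nu\ge2$. Any $\nu$ points of the unit square lie on a closed tour of length at most $c_0\sqrt\nu$, where $c_0$ is an absolute constant \cite{Few}. Number the links cyclically along such a tour of their receivers, and put $t_i=|v_i-v_{i-1}|$. Since $|u_i-v_{i-1}|\le\ell_i+t_i$,
\[
\SINR_{i-1}\le\frac{P_{i-1}\,\ell_{i-1}^{-\alpha}}{P_i\,(\ell_i+t_i)^{-\alpha}} .
\]
The powers cancel in the product over $i$, so $\sum_i\ln\SINR_i\le\alpha\sum_i\ln(1+t_i/\ell_i)$. Using $\ln(1+t/\ell)\le t/r+\ln^+(r/\ell)$, this is at most $\alpha c_0\sqrt\nu/r+\alpha Z$.

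In every case, then,
\[
\sum_i\ln(1+\SINR_i)\le4\Lc+\alpha c_0\sqrt{\pi n\Lc/x_0}+\alpha Z+O(\ln n).
\]
The right side does not depend on the chosen links or powers. By (\ref{Lx0}), (\ref{EZ}) and Jensen's inequality, its expectation is $O(n/x_0+\ln n)$. This proves part ii).

\subsection{Mandelbrot--Zipf requests}

Let $0\le\gamma<1$. For $q=0$ the normalizing sum is at least $m^{1-\gamma}$, so $F(x)\le(x/m)^{1-\gamma}/(1-\gamma)$ for all $x>0$. Taking $q>0$ can only lower $F$, because $(j+q)^{-\gamma}/j^{-\gamma}$ is nondecreasing in $j$. For $M\le m$, part ii) therefore applies with $a=1-\gamma$, $\Lambda=m/M$ and $B=1/(1-\gamma)$.

Let $\gamma>1$ and $M\le q\le m$. Each of the first $\lceil q\rceil$ popularities is at least $2^{-\gamma}f_1$, so $f_1\le2^\gamma/q$ and $F(Mx)\le2^\gamma Mx/q$. Part ii) applies with $a=1$, $\Lambda=q/M$ and $B=2^\gamma$.

\section{A preliminary lemma}\label{app5}

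The following is Kesselheim's sufficient condition \cite[Theorem 3]{Kess}, with our weights and a different constant. We include his argument for completeness.

\begin{lemma}\label{power}
Let $\tau=1/(8\beta(\beta+1)3^\alpha)$. Let $e_1,\dots,e_\nu$ be links with lengths $\ell_1\le\dots\le\ell_\nu$, and define $w$ by (\ref{weight}). If $\sum_{j<i}w(e_j,e_i)\le\tau$ for every $i$, then the links have no common endpoints and are feasible in the physical model.
\end{lemma}

\begin{IEEEproof}
Since $\tau<1$, we have $d(e_j,e_i)>\ell_j$ for $j<i$. In particular, no endpoint is shared. Write $e_i=(u_i,v_i)$ and $d_{ji}=|u_j-v_i|$. Going from the longest link to the shortest, define
\[
J_i=N_0+\sum_{t>i}P_t\,d_{ti}^{-\alpha},\qquad P_i=2\beta\,\ell_i^\alpha J_i .
\]
Put $I_i=\sum_{j<i}P_j\,d_{ji}^{-\alpha}$. Then $\SINR_i=2\beta J_i/(J_i+I_i)$, so it suffices to show that $I_i\le J_i$.

Let $j<\min\{i,t\}$, where $t=i$ is allowed. Then $d_{ti}\le d_{tj}+\ell_j+d_{ji}\le3\max\{d_{tj},d_{ji}\}$, and so
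\[
\frac{\ell_j^\alpha}{d_{tj}^\alpha\,d_{ji}^\alpha}\le\frac{3^\alpha}{d_{ti}^\alpha}\big(w(e_j,e_t)+w(e_j,e_i)\big).
\]
Substituting the definition of $P_j$ into $I_i$ gives
\begin{align*}
I_i&=2\beta N_0\sum_{j<i}\frac{\ell_j^\alpha}{d_{ji}^\alpha}
+2\beta\sum_tP_t\sum_{j<\min\{i,t\}}\frac{\ell_j^\alpha}{d_{tj}^\alpha\,d_{ji}^\alpha}\\
&\le4\beta\tau3^\alpha\Big(N_0+\sum_tP_t\,d_{ti}^{-\alpha}\Big)
=\frac{I_i+(2\beta+1)J_i}{2\beta+2}.
\end{align*}
Rearranging yields $I_i\le J_i$.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{GDM}
N.~Golrezaei, A.~G. Dimakis, and A.~F. Molisch, ``Scaling behaviors of wireless device-to-device communications with distributed caching,'' arXiv:1208.1290, 2012. Statements are quoted from this version. A journal version appeared in \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.

\bibitem{GK}
P.~Gupta and P.~R. Kumar, ``The capacity of wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp. 388--404, 2000.

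\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``The throughput-outage tradeoff of wireless one-hop caching networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015; arXiv:1312.2637.

\bibitem{LMJ}
M.-C. Lee, A.~F. Molisch, and M.~Ji, ``Throughput-outage scaling behaviors for wireless single-hop D2D caching networks with physical model -- analysis and derivations,'' arXiv:2106.00300, 2021.

\bibitem{Jeon}
S.-W. Jeon, S.-N. Hong, M.~Ji, G.~Caire, and A.~F. Molisch, ``Wireless multihop device-to-device caching networks,'' arXiv:1511.02574, 2015.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Subadditive ergodic theory,'' \emph{Ann. Probab.}, vol.~1, no.~6, 1973.

\bibitem{Kess}
T.~Kesselheim, ``A constant-factor approximation for wireless capacity maximization with power control in the SINR model,'' in \emph{Proc. SODA}, 2011; arXiv:1007.1611.

\bibitem{YC}
X.~Yi and G.~Caire, ``Optimality of treating interference as noise: A combinatorial perspective,'' arXiv:1504.00041, 2015.

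\bibitem{HM}
M.~M. Halld\'orsson and P.~Mitra, ``Wireless connectivity and capacity,'' in \emph{Proc. SODA}, 2012; arXiv:1110.0938.

\bibitem{Stone}
C.~J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol.~5, no.~4, 1977.

\bibitem{Few}
L.~Few, ``The shortest path and the shortest road through $n$ points,'' \emph{Mathematika}, vol.~2, pp. 141--144, 1955.

\end{thebibliography}
\end{document}
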